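# On the Size of the Neighbourhood in Neighbourhood Cross Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Omitting a neighbourhood of each datum stops cross validation from mistaking short range autocorrelation for signal. The range is seldom known, so it is tempting to choose generous neighbourhoods. Here the consequences are derived for the periodic discrete cubic smoothing spline with moving average errors, allowing neighbourhoods far wider than the smoother's bandwidth. The direction of the resulting error reverses at smoothness $3/2$, the smoothness of the spline's own prior. Wide neighbourhoods oversmooth rougher functions, but undersmooth smoother ones. For a function with four derivatives the limiting selected bandwidth is an explicit, strictly decreasing function of neighbourhood size. Inverting this function gives a correction that is asymptotically optimal for every neighbourhood size considered. With five derivatives and a deliberately wide neighbourhood, the corrected bandwidth has relative error $O_p(n^{-2/21}\log n)$, against the $n^{-1/18}$ usual for leave-one-out cross validation.

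## 1 Introduction

This paper asks what happens to the smoothing parameter chosen by *neighbourhood cross validation* (NCV; Wood, 2024) when the neighbourhoods are larger than they need to be. Too small a neighbourhood leaves positive autocorrelation between the predicted and the fitted data, causing overfit. It is natural to suppose that too large a one errs on the side of smoothness. The first contribution here is to find the limiting behaviour of the NCV minimizer, with constants, and to show that this supposition is right only for sufficiently rough functions. The second is to show that, for smooth functions, the effect of neighbourhood size can be removed exactly to first order, after which a wide neighbourhood becomes an advantage.

Leaving out neighbouring points is an established remedy for dependence (Chu and Marron, 1991; Burman et al., 1994). Hall et al. (1995) proved first order optimality for kernel regression with a suitably chosen leave-out number. Xu and Huang (2012) did so for penalized splines with whole subjects omitted, extending the independent data theory of Li (1986). These results concern omissions that barely perturb the fit. Little more can be said for a compactly supported kernel: its window has to reach beyond the gap, so a wide gap simply forces oversmoothing. A spline, by contrast, bridges a gap of any width at any smoothing parameter. Roberts et al. (2017) warn that large blocks turn validation into extrapolation, and Pelagatti et al. (2026) report a cross validated spline smoothing parameter that is very sensitive to block length. There appears to be no published theory saying which way the parameter moves, or how far. The nearest phenomenon is the undersmoothing of very smooth functions by marginal likelihood (Wahba, 1985).

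Consider data
$$
y_j=\mu_j+e_j,\qquad \mu_j=f(j/n),\qquad e_j=\sum_{m=0}^M\psi_m\epsilon_{j-m},
$$
with indices modulo $n$ and i.i.d. $N(0,1)$ innovations $\epsilon_j$. The $\psi_m$ are fixed and unknown. Write $p(\theta)=|\sum\psi_me^{\mathrm im\theta}|^2$ and assume that $\sigma^2=p(0)>0$. The function $f$ has period 1 and Fourier coefficients $f_k$. Its *smoothness* $s$ is defined in one of two ways:

* $1/2<s<4$ means that $|f_k|^2\sim\tau^2|2\pi k|^{-2s-1}$ as $|k|\to\infty$, with $\tau>0$;
* $s=4$ means that $0<\tau^2=\int_0^1 f^{(4)}(x)^2dx<\infty$.

The estimate $\hat\mu$ is the discrete cubic smoothing spline of Whittaker (1923), which minimizes
$$
\sum_j(y_j-u_j)^2+\lambda\sum_j(u_{j-1}-2u_j+u_{j+1})^2 .
$$
Let $\hat\mu^{-\alpha(k)}$ be the fit with $\alpha(k)=\{k-\ell,\dots,k+\ell\}$ dropped from the first sum. The criterion is
$$
V=n^{-1}\sum_k\big(y_k-\hat\mu_k^{-\alpha(k)}\big)^2 .
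$$
The loss is quadratic, so Wood's single Newton step computes $V$ exactly. We assume only that $M\le\ell\le n^{1-\varepsilon}$ for some $\varepsilon>0$, and without loss take $\varepsilon\le1/20$. It is convenient to define the *bandwidth* $a\geq 1$, and two lengths, by
$$
\lambda=a^2(a^2-1)/4,\qquad g=\ell+\tfrac12,\qquad b=g+a .
$$
The fit then has about $n/(2a)$ effective degrees of freedom. Let $\hat a$ be any global minimizer of $V$ over $[1,\infty]$, the end values being limits. Let $L(a)=\|\hat\mu-\mu\|^2$ be the loss of the full data fit, where $\|x\|^2=n^{-1}\sum x_j^2$. Dots denote derivatives with respect to $a$. Constants $K$ may depend on $f$, $\psi$ and $\varepsilon$, but not on $n$, $\ell$, $a$ or frequency.

Section 2 obtains the leave-out predictions in closed form, and section 3 gives the large sample criterion. Section 4 establishes the change of behaviour at $s=3/2$, from which section 5 derives the selected bandwidth. Section 6 covers the correction. The supporting estimates are in the appendices.

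## 2 Computing the leave-out predictions

First consider data indexed by $\mathbb Z$. With $\gamma=b+1/(4b)$, define
$$
N=\cos\tfrac\theta2-\mathrm i\gamma\sin\tfrac\theta2,\qquad D=1-\mathrm ia\sin\theta-a^2(1-\cos\theta),
$$
$$
H=e^{\mathrm ig\theta}N/D,\qquad C=\operatorname{Re}H=\sum_jc_je^{\mathrm ij\theta},\qquad T=1-C. \tag{1}
$$
Putting $\omega=2-2\cos\theta$ gives $|D|^2=1+\lambda\omega^2$, the classical factorization of the full data filter $A=1/(1+\lambda\omega^2)$. We show that the prediction at 0, on omission of $\alpha(0)$, is $\sum c_jy_j$.

In terms of $\zeta=e^{\mathrm i\theta}$,
$$
H=\zeta^{\ell+1}\frac{(1+\gamma)+(1-\gamma)\zeta}{a(a+1)(1-\chi\zeta)(1-\bar\chi\zeta)},\qquad \operatorname{Re}\chi=\frac{a-1}a,\quad|\chi|^2=\frac{a-1}{a+1}\le e^{-2/a}.
$$
Hence $c$ is symmetric, vanishes on $\alpha(0)$, and satisfies
$$
|c_j|\le Kb|j|e^{-(|j|-\ell)/a}. \tag{2}
$$
Since $D=e^{-\mathrm ia\theta}+O(\theta^3)$, the coefficient of $\theta^2$ in $H$ is $-b^2/2+b\gamma/2-1/8=0$. So the even function $T$ vanishes to fourth order at zero, and $T/\omega^2$ is the transform of an exponentially decaying sequence $G$. Now
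$$
T/\omega^2-\lambda C=T|D|^2/\omega^2-\lambda .
$$
Here $T|D|^2=|D|^2-\operatorname{Re}(e^{\mathrm ig\theta}N\bar D)$ is a trigonometric polynomial of degree at most $\ell+2$, divisible by $\omega^2$. The right hand side therefore has degree at most $\ell$, so $G-\lambda c$ is supported on $\alpha(0)$.

Let $W$ be the indicator of $|j|>\ell$, and $S$ the fourth difference operator. We have $WG=\lambda c$ and $SG=\delta_0-c$. If bounded sequences $u$ and $y$ satisfy the leave-out normal equations $\lambda Su=W(y-u)$, then
$$
u_0-\sum c_ju_j=\sum G_j(Su)_j=\sum c_j(y_j-u_j).
$$
Thus $u_0=\sum c_jy_j$, as required.

Returning to the circle, let $u$ be the periodic leave-out fit. Comparing its penalized loss with those of $y$ and of $0$ bounds its second differences and one of its values. This gives $\max|u_j|\le Kn^2\max|y_j|$ for all $\lambda$. Extend $u$ and $y$ periodically, and replace $y$ by $u$ on every translate of $\alpha(0)$ by a non-zero multiple of $n$. The normal equations on $\mathbb Z$ then hold. By (2), the replacement changes $\sum c_jy_j$ by less than any power of $n$, relative to $\max|y_j|$, provided that
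$$
a\le a^*=n^{1-\varepsilon/2}.
$$
Call such errors *negligible*. Identify a real even function of $\theta$ with the circulant matrix whose eigenvalues are its values at $\theta_k=2\pi k/n$. Then $V=\|Ty\|^2$ to within negligible error.

## 3 The large sample criterion

The continuous analogue of (1) is
$$
t(g,a;x)=1-\operatorname{Re}h(\mathrm ix),\qquad h(z)=e^{gz}\frac{1-(g+a)z/2}{1-az+a^2z^2/2}.
$$
At $g=0$, $1-t$ is the transform of the equivalent kernel of Silverman (1984). At $a=0$, $t$ describes the error of cubic interpolation from the heights and slopes at the edges of the gap. Taylor expansion gives $t=\beta x^4+O(x^6)$, where
$$
24\,\beta(g,a)=g^4+4g^3a+6g^2a^2+6ga^3+6a^4 .
$$
Direct differentiation gives
$$
\partial_gt=t/a\ \text{ at }g=0,\qquad \partial_at=\partial_gt\ \text{ at }a=0. \tag{3}
$$
Define
$$
\Phi_s(g,a)=\frac1\pi\int_0^\infty t(g,a;x)^2x^{-2s-1}dx\quad(s<4),\qquad \Phi_4=\beta^2,
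$$
which is homogeneous of degree $2s$. Also define
$$
\bar v=\sigma^2\frac{g^2+2ga+3a^2}{8a^3},\qquad w=n^{-2s}b^{2s-1},\qquad \eta=(a/n)^{1/2}\log n .
$$
The squared bias and the variance of the predictions are $B=\|T\mu\|^2$ and $v=(2\pi)^{-1}\int_{-\pi}^\pi pC^2$. Appendices A–D prove the following.

**Proposition 1.** *For $1\le a\le a^*$ we have $V=\|e\|^2+B+v+Z$, to within negligible error, where $Z$ has mean zero and the following hold.*

*(a) $v\asymp\bar v\asymp b^2/a^3$, and $v=\bar v\{1+O(1/a)\}$.*

*(b) Along any sequence with $b\to\infty$ and $a/b\to\kappa$, $\liminf(n/b)^{2s}B\ge\tau^2\Phi_s(1-\kappa,\kappa)$. If $\kappa>0$ then $(n/b)^{2s}B$ converges to this value. If $s>3/2$ then, for any $\kappa$, $\dot B=\tau^2n^{-2s}\partial_a\Phi_s(g,a)+o(w)$.*

*(c) With probability tending to one, for all $a\le a^*$, $|Z|\le K\eta(B+v)$, and if $s>3/2$ also $|\dot Z|\le K\eta(w+v/a)$.*

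*(d) Uniformly over $\log n\le a\le a^*$, $L(a)=\{\tau^2n^{-2s}\Phi_s(0,a)+3\sigma^2/(8a)\}\{1+o_p(1)\}$.*

*(e) With probability tending to one, $\hat a\le a^*$.*

The expression in (d) is minimized at the optimal bandwidth $a_0$, given by
$$
a_0^{2s+1}=\frac{3\sigma^2n^{2s}}{16s\,\tau^2\Phi_s(0,1)}. \tag{4}
$$
The relevant measure of neighbourhood size will be $\varrho_n=g/a_0$. Asymptotically this is the number of effective degrees of freedom that the optimal fit spends within one neighbourhood.

## 4 Smoothing across a gap

For a very wide gap the criterion is dominated by $\Phi_s$. What matters is then whether smoothing would help to predict across the gap even without noise. Fix $g=1$ and write $t_a$ and $h_a$ for $t$ and $h$.

**Proposition 2.** *If $1/2<s<3/2$, the minimizers of $\Phi_s(1,a)$ over $a\ge0$ form a non-empty compact set $\mathcal K_s\subset(0,\infty)$. If $3/2<s\le4$, then $\Phi_s(1,a)-\Phi_s(1,0)\asymp a(1+a)^{2s-1}$ for all $a>0$, and $\partial_a\Phi_s(1,0)=2s\Phi_s(1,0)$.*

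In both cases $\Phi_s(1,a)$ is continuous on $(0,\infty)$ and lower semicontinuous at 0. By homogeneity and dominated convergence it is asymptotic to $a^{2s}\Phi_s(0,1)$ as $a\to\infty$.

### 4.1 Rough functions

It suffices to show that 0 is not a minimizer. Since $t_0(x)=1-\cos x-\frac x2\sin x$, we have $\Phi_s(1,0)=\infty$ for $s\le1$. For $1<s<3/2$, substitute $x=u/a$ to get
$$
a^{2-2s}\{\Phi_s(1,a)-\Phi_s(1,0)\}=\frac1\pi\int_0^\infty a^2(t_a^2-t_0^2)(u/a)\,u^{-2s-1}du .
$$
For $a\le1$ we have $|t_a(x)|\le Kx$ and $|\partial_at_a(x)|\le Kx^2$. So the integrand is bounded by the integrable function $K\min(u^2,u^3)u^{-2s-1}$. On bounded sets of $u$,
$$
a\,t_a(u/a)=\operatorname{Re}\frac{\mathrm iue^{\mathrm iu/a}}{2(1-\mathrm iu-u^2/2)}+O(a),\qquad a\,t_0(u/a)=\operatorname{Re}\frac{\mathrm iue^{\mathrm iu/a}}2+O(a).
$$
By the Riemann–Lebesgue lemma the integral tends, as $a\to0$, to
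$$
\frac1{8\pi}\int_0^\infty\Big(\frac1{1+u^4/4}-1\Big)u^{1-2s}du<0 .
$$
A little smoothing is therefore better than none.

### 4.2 Smooth functions

For $s=4$ the claims follow from the formula for $\beta$, so let $3/2<s<4$. Locally uniformly in $a\ge0$ we have $|\partial_at_a^2|\le K\min(x^8,x^3)$. Hence $\Phi_s(1,\cdot)$ is continuously differentiable on $[0,\infty)$, and (3) with homogeneity gives the derivative at zero.

Given the behaviour at 0 and $\infty$, it remains to show that $\Phi_s(1,a)>\Phi_s(1,0)$ for every $a>0$. Since $t_a^2-t_0^2=(t_a-t_0)^2+2(t_a-t_0)t_0$, it is enough that
$$
J_s=\int_0^\infty(t_a-t_0)\,t_0\,x^{-2s-1}dx\ge0 .
$$
The integrand oscillates, but rotating the contour removes the oscillation. Put
$$
F(\xi)=\{h_0(-\xi)-h_a(-\xi)\}\,t_0(\mathrm i\xi),
$$
so that $(t_a-t_0)t_0=\operatorname{Re}F(-\mathrm ix)$. The function $F$ is analytic on $\operatorname{Re}\xi\ge0$, and is $O(|\xi|^2)$ at infinity there. Writing $u=a\xi$, we find that $F=a\xi^5X/48$, where $X=e^{-\xi}UY$ and
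$$
U=\frac{1+\xi+u+\xi u/2}{1+u+u^2/2},\qquad Y=\frac{24\,t_0(\mathrm i\xi)}{\xi^4}=\sum_{j\ge0}\frac{24(j+1)}{(2j+4)!}\xi^{2j}.
$$
Expansion gives $X=1-q\xi^2+O(\xi^3)$, with $q=13/30+(a+a^2)/2$. We claim that, for $\xi>0$,
$$
0\le X\le1,\qquad X\ge1-q\xi^2. \tag{5}
$$

Positivity is clear. Next,
$$
1+\xi-U=\frac{u^2+\xi u(1+u)}{2(1+u+u^2/2)}\in\Big[0,\ \frac{u^2+\xi u}2\Big].
$$
The coefficient of $\xi^{2j}$ in $Y$ is at most $1/(2j+1)!$, so $(1+\xi)Y\le e^\xi$. These two facts give $X\le1$ and
$$
X\ge(1+\xi)e^{-\xi}Y-(a+a^2)\xi^2/2 .
$$
It remains to see that $(1+\xi)e^{-\xi}Y\ge1-13\xi^2/30$. For $\xi\ge2$ the right hand side is negative. For $\xi\le2$, use $Y\ge1+\xi^2/15$ and bound $(1+\xi)e^{-\xi}$ below both by $1-\xi^2/2$ and by $1-\xi^2/2+\xi^3/3-\xi^4/8$. This yields
$$
(1+\xi)e^{-\xi}Y\ge1-\tfrac{13}{30}\xi^2+\tfrac13\xi^3-\tfrac{19}{120}\xi^4\ge1-\tfrac{13}{30}\xi^2,
$$
which proves (5).

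Suppose that $s\ne5/2,7/2$, and let $P$ be the sum of the Taylor terms of $F$ of degree below $2s$. It contains only the odd powers $\xi^5$ and $\xi^7$, so $\operatorname{Re}P(-\mathrm ix)=0$. We may therefore replace $F$ by $F-P$ in $J_s$, and then rotate the path to $x=\mathrm i\xi$. The arcs at 0 and $\infty$ contribute nothing, leaving
$$
J_s=\cos(\pi s)\int_0^\infty\{F(\xi)-P(\xi)\}\xi^{-2s-1}d\xi .
$$
On the intervals $(3/2,5/2)$, $(5/2,7/2)$ and $(7/2,4)$, the function $F-P$ is a positive multiple of $X$, $X-1$ and $X-1+q\xi^2$ respectively. By (5) its signs are $+,-,+$, exactly those of $\cos\pi s$. So $J_s\ge0$, and continuity in $s$ covers the two excluded values. This completes the proof of Proposition 2.

## 5 The selected smoothing parameter

**Theorem 1.** *Let $\hat r=\hat a/a_0$. All limits are in probability.*

*(i) If $\varrho_n\to\varrho<\infty$, then $\hat r$ approaches the set of minimizers over $r>0$ of*
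$$
R(\varrho,r)=\frac{\Phi_s(\varrho,r)}{2s\,\Phi_s(0,1)}+\frac{\varrho^2+2\varrho r+3r^2}{3r^3}.
$$
*For small $\varrho$ the minimizer is unique, and equals*
$$
1+\frac{3-2s}{3s(2s+1)}\,\varrho+o(\varrho).
$$
*For $s=4$ it is unique for every $\varrho$, and strictly decreasing in $\varrho$.*

*(ii) If $\varrho_n\to\infty$ and $s<3/2$, then $\hat a/g$ approaches $\mathcal K_s$. In particular $\hat r\asymp\varrho_n$.*

*(iii) If $\varrho_n\to\infty$ and $s>3/2$, then*
$$
\hat r\,\varrho_n^{(2s-3)/4}\to\{\Phi_s(0,1)/\Phi_s(1,0)\}^{1/4}.
$$

*In each case*
$$
\frac{L(\hat a)}{L(a_0)}=\frac{\hat r^{2s}+2s/\hat r}{2s+1}\{1+o_p(1)\}.
$$

So NCV is asymptotically optimal when $\varrho_n\to0$. For $s\neq3/2$ it attains the optimal rate exactly when $\varrho_n$ is bounded. Beyond that, the loss is inflated by a factor of order $\varrho_n^{2s}$ through oversmoothing if $s<3/2$. It is inflated by a factor of order $\varrho_n^{(2s-3)/4}$ through undersmoothing if $s>3/2$.

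*Proof.* By Proposition 1(e) we may restrict attention to $a\le a^*$. There $\eta\to0$ uniformly, so
$$
V-\|e\|^2=(B+v)\{1+o_p(1)\}\quad\text{uniformly in }a. \tag{6}
$$

*Case (i).* Put $a=ra_0$. By (4) and Proposition 1(a,b), $8a_0(B+v)/(3\sigma^2)$ converges to $R(\varrho,r)$, locally uniformly in $r$. It diverges along sequences with $r\to0$, because of $v$, and along those with $r\to\infty$, because of $B$. With (6) this proves the first claim.

The function $R(0,r)=r^{2s}/(2s)+1/r$ has a unique non-degenerate minimum at 1. Near $(g,a)=(0,1)$, the function $t$ and its derivatives $\partial_g$, $\partial_a$, $\partial_a^2$ and $\partial_g\partial_a$ are all $O\{\min(x^4,1)\}$. So $\partial_rR$ is continuously differentiable there. By (3),
$$
\partial_\varrho R(0,r)=r^{2s-1}/s+2/(3r^2),
$$
and the implicit function theorem gives the stated expansion.

For $s=4$, the equation $\partial_rR=0$ is $\Psi(\varrho,r)=1$, where
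$$
\Psi(g,a)=\frac{a^4(g^4+4g^3a+6g^2a^2+6ga^3+6a^4)(2g^3+6g^2a+9ga^2+12a^3)}{24\,(3g^2+4ga+3a^2)}. \tag{7}
$$
Inspection of the factors shows that $2\le\partial\log\Psi/\partial\log a\le11$, so the root is unique. At $a=1$, the numerator has coefficients $72,126,162,150,96,45,14,2$ in increasing powers of $g$. Their ratios to $3,4,3,0,\dots$ are increasing. Hence $\Psi$ is strictly increasing in $g$, and the root is strictly decreasing.

*Case (ii).* If $a/g\to\kappa\in(0,\infty)$ then $v\asymp1/g$, which is $o\{(g/n)^{2s}\}$ because $\varrho_n\to\infty$. So $(n/g)^{2s}(B+v)\to\tau^2\Phi_s(1,\kappa)$. If $a/g\to0$ the lower limit is at least $\tau^2\Phi_s(1,0)$, and if $a/g\to\infty$ the expression diverges. The claim follows from (6) and Proposition 2.

*Case (iii).* Here (6) is too crude, since the part of $B$ that depends on $a$ is of lower order than $B$ itself. Define
$$
\bar B(a)=\tau^2n^{-2s}\{\Phi_s(g,a)-\Phi_s(g,0)\},\qquad a_1^4=\frac{3\sigma^2n^{2s}g^{3-2s}}{16s\,\tau^2\Phi_s(1,0)} .
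$$
By (4) the claim is that $\hat a/a_1\to1$. Note that $a_1/g\to0$ and $a_1\ge n^{3/4}/K$. Proposition 2 gives $\bar B\asymp aw$.

Let $\Gamma(a)=aw+v$. Integrate the approximation to $\dot B$ from 1 to $a$, and the bound on $\dot Z$ from $a_1$ to $a$. Since $w$ is increasing, and $\bar v$ is a positive combination of negative powers of $a$, we obtain
$$
V(a)=c_n+\bar B(a)+v(a)+o_p\{\Gamma(a)+\Gamma(a_1)\}
$$
uniformly, where $c_n$ does not depend on $a$.

The two terms of $\Gamma(a_1)$ have the same order. Therefore
$$
\bar B(a)+v(a)\asymp\Gamma(a)\ge\Gamma(a_1)\max\{a/a_1,(a_1/a)^3\}/K,
$$
which forces $\hat a\asymp a_1$ in probability. For $a=ra_1$, Proposition 2 and Proposition 1(a) give
$$
\{\bar B(a)+v(a)\}/v(a_1)\to3r+r^{-3}
$$
locally uniformly. The limit has its unique minimum at $r=1$.

Finally, $\hat a\ge\log n$ with probability tending to one in all three cases. The loss formula follows from Proposition 1(d) and (4). ∎

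The threshold has a Bayesian explanation. The prior underlying the cubic spline is integrated Brownian motion, which has $s=3/2$. If $f$ is drawn from the prior and the errors are independent, the spline with the Bayesian $\lambda$ is the best predictor across any gap. The expected criterion is then minimized at the same $\lambda$ for every neighbourhood. A function smoother than the prior has more of its variation at the scale of the gap, relative to the scale of the bandwidth, than the prior expects. Seen across a wide gap it looks like a draw from a prior of larger variance, and a smaller $\lambda$ is chosen.

## 6 Correcting for neighbourhood size

Take $s=4$. Solving $\Psi(\varrho,r)=1$ numerically gives the following limits.

| Degrees of freedom per neighbourhood, $\varrho$ | 0 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\hat a/a_0$ | 1 | 0.87 | 0.67 | 0.38 | 0.18 |
| $L(\hat a)/L(a_0)$ | 1 | 1.06 | 1.34 | 2.3 | 5.0 |

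One degree of freedom per neighbourhood costs little. For wide neighbourhoods, Theorem 1(iii) becomes
$$
\hat\lambda\sim\frac{27\sigma^2n^8}{4\tau^2g^5},\qquad L(\hat a)\asymp n^{-3/4}(g/n)^{5/4}.
$$
Once $g\gg n^{24/25}$, this is worse even than the $n^{-4/5}$ found by Wahba (1985) for marginal likelihood with independent errors.

The distortion can be undone, because $\Psi$ involves no unknown quantity. Define
$$
\tilde a=\Psi(g,\hat a)^{1/9}.
$$
The idea of cross validating a modified smoother and then converting the bandwidth is that of partitioned and one-sided cross validation (Marron, 1987; Hart and Yi, 1998), although there the conversion is a simple rescaling.

**Theorem 2.** *Let $s=4$. For every sequence $M\le\ell\le n^{1-\varepsilon}$, we have $\tilde a/a_0\to1$ and $L(\tilde a)/L(a_0)\to1$ in probability. If also $f^{(5)}\in L^2$, then*
$$
\tilde a/a_0-1=O_p\big\{(g/n)^2+n^{-1/18}(1+\varrho_n)^{-5/8}\log n\big\}.
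$$
*In particular, $\ell\asymp n^{20/21}$ gives relative error $O_p(n^{-2/21}\log n)$.*

*Proof.* Let $a_2$ solve $\Psi(g,a_2)=a_0^9$. The function $\Psi$ is homogeneous of degree 9, and $\Psi\sim a^4g^5/36$ as $a/g\to0$. Hence
$$
a_2\asymp a_0(1+\varrho_n)^{-5/4}\ge n^{3/4}/K .
$$
Applying Theorem 1(i) and (iii) along subsequences shows that $\hat t=\log(\hat a/a_2)\to0$. The bound on $\partial\log\Psi/\partial\log a$ gives $|\log(\tilde a/a_0)|\le11|\hat t|/9$. With Proposition 1(d) this proves the first claims.

For the rate, note that $a_2$ is the exact minimizer of $\bar R=\bar B+\bar v$, which is a positive combination of non-zero integer powers of $a$. The second derivative of $\bar R$ with respect to $\log a$ is therefore at least $\bar R$, and
$$
\bar R(a_2e^{\hat t})\ge\bar R(a_2)(1+\hat t^2/2).
$$
On $[a_2/2,2a_2]$ we have $aw\asymp v\asymp\bar R(a_2)$, and three approximations hold:

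* $\dot B-\dot{\bar B}=w\,O\{(b/n)^2+b^{-2}+n^{-1}\}$, by Appendix B;
* $\dot Z=O_p(\eta w)$, by Proposition 1(c);
* $v-\bar v=O(v/a)$, by Proposition 1(a).

Put $\Delta=(g/n)^2+(a_2/n)^{1/2}\log n$, which dominates the first two relative errors as well as $a_2^{-1/2}$. Then
$$
0\ge V(\hat a)-V(a_2)\ge\bar R(a_2)\{\hat t^2/2-O_p(\Delta)|\hat t|-O_p(1/a_2)\}.
$$
So $\hat t=O_p(\Delta)$. Substituting the order of $a_2$, with $a_0\asymp n^{8/9}$, gives the result. ∎

For fixed $\ell$ the bound is $n^{-1/18}$, up to the logarithm. That is the usual rate of leave-one-out cross validation for a fourth order smoother, corresponding to the $n^{-1/10}$ of Härdle et al. (1988) for second order kernels. The improvement arises from the undersmoothing itself. At the smaller bandwidth the noise in the criterion is averaged over more degrees of freedom.

## 7 Conclusions

Enlarging the neighbourhood is not in general a conservative choice for a penalized spline. It pushes the fit towards smoothness when the function is rougher than the prior, and towards overfit when it is smoother. It is therefore worth reporting the effective degrees of freedom per neighbourhood alongside an NCV fit, and refitting at a second neighbourhood size when that number is not small.

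In the forest health analysis of Wood (2024), neighbourhoods extend six years either way in a thirty year record, and the NCV estimate is slightly less smooth in time than the REML estimate. This is consistent with the mechanism found here, although that model lies outside the present assumptions.

The results concern one periodic cubic smoother, equally spaced data and Gaussian errors. They do not cover $\ell$ proportional to $n$, or the boundary case $s=3/2$ when $\varrho_n\to\infty$. The correction presumes four derivatives, and making it adapt to unknown smoothness is open. The Bayesian argument suggests a threshold of $m-d/2$ for a penalty of order $m$ in $d$ dimensions, but this is not proved here.

## Appendix A Bounds on the filter

For $0\le\theta\le\pi$, the definitions give
$$
|N|\le K(1+b\theta),\quad|\dot N|\le\theta,\quad|D|\ge(1+a\theta)^2/K,\quad|\dot D|\le K\theta(1+a\theta).
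$$
Hence
$$
|H|\le K\frac{1+b\theta}{(1+a\theta)^2},\qquad|\dot H|\le K\frac{\theta(1+b\theta)}{(1+a\theta)^3}.
$$
In particular, with $m(\theta)=(b/a)/(1+a|\theta|)$,
$$
|C|\le Km,\qquad|\dot C|\le Km/a,\qquad n^{-1}\sum_km(\theta_k)^2\le Kb^2/a^3\quad(a\le n). \tag{8}
$$

Extend $T$ analytically as $1-\{H(\theta)+H(-\theta)\}/2$. On a sufficiently small fixed complex disc, $D(x/b)$ is bounded away from zero. On that disc, and on any bounded real interval, expansion of the trigonometric functions gives
$$
T(x/b)=t(g/b,a/b;x)+O(b^{-2}),\qquad b\,\dot T(x/b)=\partial_at(g/b,a/b;x)+O(b^{-2}). \tag{9}
$$
All four functions of $x$ in (9) are even and vanish to fourth order at zero. Use Cauchy's estimates for $b\theta$ in a smaller disc, and the bounds on $H$ and $\dot H$ elsewhere. This gives, for all $\theta\in[0,\pi]$,
$$
|T|\le K\min\{(b\theta)^4,\,b/a\},\qquad|\partial_aT^2|\le K\min\{b^7\theta^8,\,b^2\theta^3,\,b^2/a^3\}, \tag{10}
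$$
$$
T=\theta^4\{\beta+O(b^2+b^6\theta^2)\},\qquad\partial_aT^2=\theta^8\{\partial_a\beta^2+O(b^5+b^9\theta^2)\}. \tag{11}
$$

## Appendix B Variance and bias

The function $H^2$ contains only powers of $\zeta$ above $2\ell+1$, while $p$ has degree at most $M\le\ell$. So $\int pH^2=0$ and $v=(4\pi)^{-1}\int p|H|^2$. For $a\ge2$,
$$
p|H|^2=\frac{1+b^2\theta^2/4}{1+a^4\theta^4/4}\{\sigma^2+O(\theta^2+a^{-2})\}.
$$
The leading term, integrated over the whole line, gives $\sigma^2(b^2+2a^2)/(8a^3)=\bar v$. The remainder and the tails each contribute $O(b^2/a^4)$. For bounded $a$, restricting the integral to an interval on which $p\ge\sigma^2/2$ shows that $v\asymp b^2$. This proves Proposition 1(a).

Next, $B=\sum_k|\hat f_k|^2T(\theta_k)^2$, where $k$ runs over $-n/2<k\le n/2$ and $\hat f_k=\sum_jf_{k+jn}$.

For $s<4$ we have $|\hat f_k-f_k|\le Kn^{-s-1/2}$. So $|\hat f_k|^2\le K|k|^{-2s-1}$ for $k\ne0$, and $\hat f_k/f_k\to1$ when $|k|\to\infty$ with $k=o(n)$. Thus $(n/b)^{2s}B$ is a Riemann sum in $x=b\theta$, with mesh $2\pi b/n\to0$, whose integrand converges by (9). Fatou's lemma gives the lower limit in (b). When $\kappa>0$, (10) provides the dominating function $K\min(x^8,1)x^{-2s-1}$. For $\dot B/w$ the dominating function is $K\min(x^8,x^3)x^{-2s-1}$, which is integrable when $3/2<s<4$.

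For $s=4$, the Cauchy–Schwarz inequality gives
$$
|\hat f_k-f_k|^2\le Kn^{-8}\sum_{j\ne0}|k+jn|^8|f_{k+jn}|^2 .
$$
Hence $\sum k^8|\hat f_k-f_k|^2\to0$, and (b) follows from (10), (11) and dominated convergence. If $f^{(5)}\in L^2$, the same argument gives $\sum k^{10}|\hat f_k|^2=O(1)$ and $\sum(2\pi k)^8|\hat f_k|^2=\tau^2+O(1/n)$. Then (11) yields the error bound for $\dot B$ used in Theorem 2.

For every $s>3/2$ and $a\le a^*$, (10) also gives
$$
\sum_k|\hat f_k|^2\,|\partial_aT^2(\theta_k)|\le Kw. \tag{12}
$$

## Appendix C The stochastic terms

Let $Q=C^2-2C$, and let $\langle\cdot,\cdot\rangle$ be the inner product corresponding to $\|\cdot\|$. Then
$$
\|Ty\|^2=\|e\|^2+B+2\langle T^2\mu,e\rangle+\langle e,Qe\rangle .
$$
The last term has mean $n^{-1}\sum p(\theta_k)Q(\theta_k)$. By (2) this differs negligibly from $(2\pi)^{-1}\int pQ$. That integral equals $v$, because $M\le\ell$ implies $\int pC=0$. Define $Z$ as the sum of the last two terms, minus their mean.

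For fixed $x$, $\langle x,e\rangle$ is Gaussian with variance at most $K\|x\|^2/n$. By (10), (12) and (a),
$$
\|T^2\mu\|^2\le Ka\,vB,\qquad\|(\partial_aT^2)\mu\|^2\le Kvw\quad(s>3/2).
$$
So the linear part of $Z$ has standard deviation at most $K(a/n)^{1/2}(B+v)$. That of $\dot Z$ has standard deviation at most $K(a/n)^{1/2}(w+v/a)$.

The quadratic part is distributed as $\sum\nu_k(\epsilon_k^2-1)$, with $\nu_k=p(\theta_k)Q(\theta_k)/n$. By (8), $|Q|\le K(b/a)m$, so
$$
\Big(\sum\nu_k^2\Big)^{1/2}\le K(a/n)^{1/2}v .
$$
The same bound divided by $a$ holds for $\dot Q$. Lemma 1 of Laurent and Massart (2000), applied separately to the positive and negative weights, gives
$$
\Pr\Big\{\Big|\sum\nu_k(\epsilon_k^2-1)\Big|>6x\Big(\sum\nu_k^2\Big)^{1/2}\Big\}\le4e^{-x},\qquad x\ge1 .
$$

Taking $x=K\log n$, the bounds in (c) hold simultaneously on a grid of $a$ values whose spacing is any fixed negative power of $n$. On the event $\|e\|\le n$, all the quantities involved have Lipschitz constants polynomial in $n$, since $|D|\ge1$. Also $v/a\ge n^{-2}/K$. The bounds therefore extend from a sufficiently fine grid to all $a\le a^*$, proving (c).

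For (d), write
$$
L=\|(1-A)\mu\|^2-2\langle A(1-A)\mu,e\rangle+\langle e,A^2e\rangle .
$$
We have $1-A\le K\min\{(a\theta)^4,1\}$, and $1-A(x/a)\to t(0,1;x)$ as $a\to\infty$. As in Appendix B, the first term is asymptotic to $\tau^2n^{-2s}\Phi_s(0,a)$, and the last has mean asymptotic to $3\sigma^2/(8a)$. Since $A\le K/(1+a|\theta|)$, the argument just given bounds the fluctuations by $K\eta$ times the sum of these two quantities.

## Appendix D Very heavy smoothing

Let $a\ge a^*$. Every entry of the influence matrix $A$ is bounded in modulus by $A_{00}\le K/a^*$, so $(2\ell+1)A_{00}\to0$. By the Woodbury identity, the leave-out residuals on $\alpha=\alpha(0)$ are $(I-A_{\alpha\alpha})^{-1}(y-Ay)_\alpha$. The Neumann series shows that the central row of this inverse is $\delta_0+d$, where $d$ is symmetric and $\max|d_j|\le2A_{00}$.

Let $\hat d$ be the transform of $d$, so that $\sup|\hat d|\to0$. The exact residual filter on the circle is $T_\circ=(1-A)(1+\hat d)$. Its complement $C_\circ=A-(1-A)\hat d$ satisfies $n^{-1}\sum C_\circ(\theta_k)^2\le KA_{00}$.

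The normalized discrete Fourier coefficients of $e$ have maximum modulus $O_p\{(n^{-1}\log n)^{1/2}\}$. So $\|C_\circ e\|=O_p(n^{-1/3})$, uniformly in $a\ge a^*$. Expanding $V=\|T_\circ\mu+e-C_\circ e\|^2$, and using $\langle T_\circ\mu,e\rangle=\langle\mu,e\rangle-\langle\mu,C_\circ e\rangle$, gives
$$
V-\|e\|^2\ge\tfrac14\|(1-A)\mu\|^2-O_p(n^{-1/3}).
$$
The first term on the right increases with $a$. By Appendix C it is at least $(a^*/n)^{2s}/K=n^{-s\varepsilon}/K$, which dominates $n^{-1/3}$ because $s\varepsilon\le1/5$.

At $a=g+a_0$, however, parts (a)–(c) of Proposition 1 give $V-\|e\|^2=O_p(n^{-2s\varepsilon})$. This is of smaller order, proving (e).
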